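\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}

\title{\LARGE \bf Stabilizing Clustered Linear Systems from a Cold Start:\\ A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

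\begin{document}
\maketitle

\begin{abstract}
We ask how large the signals of a linear system must become before it can be stabilized, when it belongs to an unknown one of $K$ clusters of identical systems. The systems are fully observed, may be unstable and underactuated, and run without resets. Bounds on their norms, stabilizability constants and disturbances are known, but there is no warm start, no stabilizing controller and no separation between clusters. Suppose that the $K$ models are known, or that they are unknown and every cluster has at least a constant multiple of $n_u$ members, where $n_u$ is the number of inputs. We give a randomized algorithm under which each system, with probability $1-\delta$, keeps its state and input forever below $(n_u/\delta)^{O(1)}\exp(O((\log K)^{1/3}))$ times the disturbance bound. The cube root is optimal once the dimension is of order $(\log K)^{1/3}$. In the worst case, deterministic controllers need $\exp(\Omega(\sqrt{\log K}))$, and so do open-loop experiments that identify the model. As a consequence, the worst-case cost for a known family of systems with covering dimension $p$ is $\exp(\Theta(\sqrt p))$, up to polynomial factors.
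\end{abstract}

\section{Introduction}

Systems with similar dynamics can share data and so identify their models faster \citep{wang2022}. When a population contains several types of system, \citet{toso2023} proposed to alternate between assigning systems to clusters and fitting one model per cluster. Their guarantee uses many rollouts collected offline, initial models close to the truth, and well-separated clusters. They name the online setting, and the removal of the last two assumptions, as future work. Other offline methods cluster trajectories without initial models \citep{chenpoor2022,ali2026}. Clustering followed by identification and control design has been used for adaptive control \citep{fallah2025}, and joint stabilization has been studied for systems that share a basis \citep{faradonbeh2022}.

The online problem has a difficulty that clustered regression lacks. An unstable system that does not know its cluster does not know which feedback to apply, and its state grows geometrically while it collects evidence. The first quantity to understand is therefore the largest value reached by the state and the input, which we call the \emph{peak}.

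Two lines of work bear on the peak. The first ignores the clusters. An unknown system of dimension $n$ can force a peak of $2^{\Omega(n)}$ \citep{chenhazan2021}, and $n^{O(n)}$ is achievable under full actuation \citep{chenghai2021}. Better bounds are known when there are few unstable modes \citep{hu2022}. The second line, multiple-model adaptive control, starts from a known list of $K$ models or controllers \citep{morse1996,anderson2000}. It provides gain certificates through matrix inequalities \citep{rantzer2021}, bounds exponential in the number of destabilizing candidates \citep{li2023}, and finite-time guarantees for switching \citep{sun2024,sun2026a,sun2026b}. Under stability and separation or excitation conditions, the statistical cost of choosing among $K$ models is of order $\log K$ \citep{sun2024,muehlebach2025}. But in $\log K$ steps an unstable state already grows by a power of $K$. We know of no earlier bound that is subpolynomial in $K$ and polynomial in the dimension.

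We prove such a bound and show that its exponent has the right order.

\begin{theorem} (main result, informal) Consider fully observed systems with known bounds on their norms, stabilizability constants and disturbances. Suppose that the $K$ cluster models are known, or that every cluster has at least a constant multiple of $n_u$ members. For large $n_u$ and $n_u\le K\le \exp(n_u^3)$, the smallest peak that can be guaranteed to each system with probability $1/2$, over all such instances, satisfies
\[
\log\frac{\text{peak}}{\text{disturbance bound}}\;\asymp\;\log(\#\text{ inputs})+\big(\log \#\text{ clusters}\big)^{1/3}.
\]
The upper bound holds for all $K$ and $n_u$.
\end{theorem}

The cube root has a simple origin. A peak of $e^{O(N)}$ pays for $N$ steps of probing at amplitude $e^{N}$. Each step yields about $N$ bits in every direction in which two models differ. Models that differ in more than $N$ directions are thus confused with probability about $e^{-N^3}$, which is negligible when $N^3\gg\log K$. The models that remain confused differ in few directions, but they may need quite different controllers, and further probing within this budget cannot separate them. The main part of the proof shows that the system can be stabilized at cost $e^{O(N)}$ without separating them.

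\emph{Contributions}: Under Assumptions \ref{ass:stab} and \ref{ass:info} below, we prove the upper bound (Theorem \ref{thm:main}) and the matching lower bound (Theorem \ref{thm:lower}). Neither a warm start nor separation is needed. The key step is that a model with squared Frobenius error $r$, however large, suffices for stabilization at cost $\mathrm{poly}(n_u)\,e^{O(r)}$ (Theorem \ref{thm:warm}). For a known family of systems with covering dimension $p$, the main theorem gives the cost $\mathrm{poly}(n_u)\,e^{O(\sqrt p)}$ (Corollary \ref{cor:families}). Both exponents have the optimal order. Finally, the cube root becomes a square root for deterministic controllers, and open-loop identification costs at least as much (Theorem \ref{thm:sqrt}). Running an experiment to find the cluster, and only then designing the controller, is therefore suboptimal.

Several tools are borrowed. Geometrically growing impulses and a lower bound from a rotationally invariant system matrix both come from \citet{chenhazan2021}. Our residual system is a form of the dual Youla parametrization \citep{hansen1989}. We find its range by the randomized method of \citet{halko2011}. The closest precedent for stabilizing a system by learning only a low-dimensional part of it is \citet{hu2022}.

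\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A superscript $(i)$ indexes systems and a subscript $j$ indexes clusters. Logarithms are natural, $K\ge2$, and $0<\delta\le 1/2$. The letter $c$ denotes a positive constant that depends only on $L$ and $H$ in Assumption \ref{ass:stab} and may change between occurrences. All projections are orthogonal.

\section{Problem Formulation and Algorithm}

Consider $M$ systems
\begin{equation}\label{eq:sys}
x^{(i)}_{t+1}=A^{(i)}x^{(i)}_t+B^{(i)}u^{(i)}_t+w^{(i)}_t,\qquad t=0,1,\ldots,
\end{equation}
with $x^{(i)}_t\in\bbR^{n_x}$ and $u^{(i)}_t\in\bbR^{n_u}$. They are partitioned into at most $K$ clusters $\mathcal C_j$, and $[A^{(i)}\ B^{(i)}]=\Theta_j=[A_j\ B_j]$ for $i\in\mathcal C_j$. A controller observes all states and chooses all inputs causally, possibly at random. It knows $K$ but not the partition.

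We scale the known disturbance bound to one. Initial states and disturbances are \emph{admissible} if $\|x_0^{(i)}\|\le1$ and $\|w_t^{(i)}\|\le1$. They may depend on the true models, on the history and on all random numbers drawn so far, but not on later draws.

\begin{problem}
Choose the inputs so that, for each system $i$, the peak
\[
\cP^{(i)}\triangleq\sup_{t\ge0}\max\{\|x^{(i)}_t\|,\|u^{(i)}_t\|\}
\]
is as small as possible with probability $1-\delta$, for all admissible initial states and disturbances.
\end{problem}

\begin{assume}\label{ass:stab}
There are known constants $L\ge2$ and $H\in\mathbb N$ such that, for every $j$, we have $\|A_j\|,\|B_j\|\le L$, and some $F_j$ with $\|F_j\|\le L$ satisfies $\|(A_j+B_jF_j)^H\|\le\frac12$.
\end{assume}

\begin{assume}\label{ass:info}
Either (a) the models $\Theta_1,\ldots,\Theta_K$ are known, or (b) every cluster has at least $Hn_u$ members.
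\end{assume}

Assumption \ref{ass:stab} is stabilizability with explicit constants. The gains $F_j$ are not given, and controllability is not required. Assumption \ref{ass:info}(a) describes a system that has received the cluster models and must find its place among them. Under Assumption \ref{ass:info}(b), no model is known.

Grouping time steps into blocks reduces the problem to $H=1$ (Appendix \ref{app:lift}), and we state the algorithm for that case.

\begin{definition}\label{def:markov}
The discounted Markov matrix $\cG$ of $(A,B)$ is the vertical stack of the blocks $G_t=(2L)^{-t}A^{t-1}B$, $t\ge1$. We write $\cG_j$ for that of cluster $j$ and $\cG^{(i)}$ for that of system $i$.
\end{definition}

Note that $\|G_t\|\le2^{-t}$. Estimates of $\cG$ have finitely many blocks and are padded with zeros. Given inputs $g_0,\ldots,g_{N-1}$, let $f_j\in\bbR^{Nn_x}$ stack the states of model $j$ at times $1,\dots,N$, with zero initial state and no disturbance. The algorithm uses
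\begin{gather*}
N=\Big\lceil\max\Big\{\big(\log\tfrac{6K^2}{\delta}\big)^{1/3},\ \log(3n_u)\Big\}\Big\rceil,\\
\beta=4L^N,\qquad \alpha=6\beta e^N,\qquad r=2+64N+16\log\tfrac6\delta .
\end{gather*}

\begin{algorithm}
\caption{\texttt{Clustered Stabilization}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Common probe (CP):} draw $g_0,\ldots,g_{N-1}$ i.i.d.\ from $\mathcal N(0,I_{n_u})$.
\State \quad Every system applies $u_t=\alpha g_t$ and stacks $x^{(i)}_1,\ldots,x^{(i)}_N$ into $X^{(i)}$.
\State \textbf{Coarse model (CM), if the models are known:}
\State \quad Set $\hat\jmath=\arg\min_j\|X^{(i)}-\alpha f_j\|$, and let $\widehat\cG^{(i)}$ be the first $N$ blocks of $\cG_{\hat\jmath}$.
\State \textbf{Coarse model (CM), if the models are unknown:}
\State \quad Choose a maximal set of \emph{leaders} whose vectors $X^{(i)}$ are more than $4\beta$ apart.
\State \quad Put each system in the group of its nearest leader. Pick $i_1,\dots,i_{n_u}$ in each group.
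\State \quad Draw a uniformly random orthonormal basis $o_1,\ldots,o_{n_u}$ of $\bbR^{n_u}$.
\State \quad Set $Y=\max\{1,\max_i\|x_N^{(i)}\|\}$ and $\mu=2Y\sqrt{n_u}$.
\State \quad System $i_k$ applies $\mu o_k$ at time $N$. All other inputs at times $N,\ldots,2N-1$ are zero.
\State \quad Stack $(2L)^{-t}x^{(i_k)}_{N+t}/\mu$, $t=1,\ldots,N$, into $z_k$. Send $\widehat\cG^{(i)}=\sum_kz_ko_k^\top$ to the group.
\State \textbf{Personalized stabilization (PS):}
\State \quad Each system runs the controller of Theorem \ref{thm:warm} with $\widehat\cG^{(i)}$, $r$ and $\delta/2$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The groups need not be the true clusters. One group may contain many clusters, and $\widehat\cG^{(i)}$ may have a large error in spectral norm. The systems communicate only during the first $2N$ steps. All computations are linear algebra or convex programs, of size polynomial in $M$, $K$, the dimensions and $\log(1/\delta)$.
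\end{remark}

\section{Theoretical Guarantees}

We analyze the three stages in order. Lemmas \ref{lem:confuse} and \ref{lem:coarse} and Theorem \ref{thm:warm} are stated under Assumption \ref{ass:stab} with $H=1$.

\subsection{Probability of Confusing Two Clusters}

Say that the probe \emph{confuses} $j$ and $j'$ if $\|f_j-f_{j'}\|\le e^{-N}$.

\begin{lemma}\label{lem:confuse}
Let $N\ge1$ be any integer and $D_t=A_j^{t-1}B_j-A_{j'}^{t-1}B_{j'}$. For $1\le t\le N$,
\begin{equation}\label{eq:confuse}
\bbP\{j\text{ and }j'\text{ are confused}\}\le2\exp\Big(-\frac{N^2\|D_t\|_F^2}{8tL^{2t}}\Big).
\end{equation}
If $N\ge\log(3n_u)$ and $\|\cG_j-\cG_{j'}\|_F^2>4N$, this probability is at most $2e^{-N^3}$.
\end{lemma}

The members of a group are therefore within $O(\sqrt N)$ of each other in Frobenius norm. A matrix assembled from their responses along a random basis is about as close to each of them.

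\begin{lemma}\label{lem:coarse}
Let Assumption \ref{ass:info} hold and fix $i$. With probability at least $1-\delta/2$, we have $\|\widehat\cG^{(i)}-\cG^{(i)}\|_F^2\le r$, and the states and inputs of system $i$ up to the end of stage CM have norm at most $e^{cN}/\sqrt\delta$.
\end{lemma}

The two lemmas are proved in Appendices \ref{app:confuse} and \ref{app:coarse}.

\subsection{Peak Analysis}

The next theorem concerns a single system. It puts no upper limit on the error of the initial model.

\begin{theorem}\label{thm:warm}
Suppose that we are given $r\ge1$, $Y>0$ and $\widehat\cG$ with $\|\widehat\cG-\cG\|_F^2\le r$, and that the initial state and disturbances are $Y$ times admissible ones. There is a randomized controller such that, with probability at least $1-\delta$,
\[
\cP\le n_u^{3/2}\,\delta^{-c}\,e^{cr}\,Y .
\]
\end{theorem}

The controller is built in Appendix \ref{app:warm}. It fits a stabilizable nominal model and closes the nominal loop. The prediction error of that model responds mostly within an output subspace of dimension $O(r+\log(1/\delta))$, which it finds by experiment. The input directions that cause this error are never learned. Instead the controller acts through a random input subspace of comparable dimension. Such inputs have large components in the wrong directions, but we show that, seen from the output subspace, these components amount to a small disturbance.

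Combining the three stages gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:stab} and \ref{ass:info} hold. For all admissible initial states and disturbances and every $i\in[M]$, Algorithm \ref{alg:main}, run on blocks of $H$ steps, satisfies
\[
\bbP\Big\{\cP^{(i)}\le (n_u/\delta)^{c}\exp\big(c\,(\log K)^{1/3}\big)\Big\}\ge1-\delta .
\]
\end{theorem}

The bound does not involve $n_x$, $M$ or the distances between clusters. It is a guarantee for each system separately. For all systems at once, one replaces $\delta$ by $\delta/M$.

For example, a system known up to $n$ binary faults has $K=2^n$ and can be stabilized with peak $\mathrm{poly}(n_u)\,e^{O(n^{1/3})}$, provided that Assumption \ref{ass:stab} holds for every fault pattern. The results also apply to infinite sets of models.

\begin{corollary}\label{cor:families}
Consider one system $\Theta=[A\ B]$ that satisfies Assumption \ref{ass:stab}. Each bound below is achieved with probability at least $1-\delta$.
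\begin{enumerate}
\item[(a)] If $\widehat\Theta$ and $r\ge1$ are known and $\|\widehat\Theta-\Theta\|_F^2\le r$, then $\cP\le n_u^{3/2}\delta^{-c}e^{cr}$.
\item[(b)] Let $\Theta$ lie in a known set of systems that satisfy Assumption \ref{ass:stab}. Suppose that for some $R,p\ge1$ and all $\eta\in(0,1]$ this set contains an $\eta$-net, in spectral norm, of size at most $(R/\eta)^p$. Then $\cP\le(Rn_u/\delta)^ce^{c\sqrt p}$.
\end{enumerate}
\end{corollary}

Part (b) covers families that depend in a Lipschitz way on $p$ bounded parameters. Its controller searches a net and is not computationally efficient. Theorem \ref{thm:main} and Corollary \ref{cor:families} are proved in Appendix \ref{app:main}.

\section{Lower Bounds}

All models constructed in this section satisfy Assumption \ref{ass:stab} for every $L\ge2$ and $H\ge1$, and the controller is allowed to know them.

\begin{theorem}\label{thm:lower}
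For each of the following model sets and every randomized controller, some model and some admissible initial state and disturbance give $\bbP\{\cP>\Gamma\}\ge3/4$.
\begin{enumerate}
\item[(a)] For an integer $T\ge2$ and $n=3T+3$: a set of at most $(3\cdot2^{T/2})^{n^2}=e^{O(T^3)}$ models $(2O,I_n)$ with $O$ orthogonal, and $\Gamma=2^{T/2-1}$.
\item[(b)] For an integer $n\ge1$: a set of $n$ models with $n_x=1$ and $n_u=n$, and $\Gamma=n^{1/3}/2$.
\end{enumerate}
This remains true if the controller also operates any number of other systems with known cluster identities.
\end{theorem}

Theorem 1 follows from Theorems \ref{thm:main} and \ref{thm:lower}. Take $n=n_u$ in (b). In (a), take $T$ to be a small multiple of $(\log K)^{1/3}$ and pad $B$ with zero columns.

Part (a) also shows that the exponents $r$ and $\sqrt p$ in Corollary \ref{cor:families} have the optimal order. Indeed, the family of all $(2O,I_n)$ has $p=n^2$ and $R=5$, and it lies at squared Frobenius distance $4n$ from $(0,I_n)$.

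The last theorem shows that randomization is necessary, and that feedback must begin before the model is identified. An \emph{open-loop experiment} chooses a finite input sequence, possibly at random, before seeing any state. It then returns an estimate $\widehat B$.

\begin{theorem}\label{thm:sqrt}
\begin{enumerate}
\item[(a)] Under Assumptions \ref{ass:stab} and \ref{ass:info}(a), some deterministic controller always has $\cP\le\sqrt{n_u}\exp(c\sqrt{\log K})$.
\item[(b)] For each integer $T\ge1$ there are $e^{O(T^2)}$ models with $n_x=1$ and $n_u=T+1$ on which every deterministic controller has worst-case peak at least $2^T$.
\item[(c)] For each integer $T\ge1$ there are $e^{O(T^2)}$ models with $n_x=1$ and $n_u=O(T^2)$ with the following property. For every open-loop experiment there are a model and an admissible initial state and disturbance such that, with probability at least $1/2$, either $\|\widehat B-B\|>1/4$ or the state exceeds $2^T$ in magnitude during the experiment.
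\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:lower} and \ref{app:sqrt}.

\section{Conclusions and Future Work}

For fully observed, uniformly stabilizable systems with a known disturbance bound, we determined the worst-case price of an unknown cluster identity. When the dimension is large enough, it is $\exp(\Theta((\log K)^{1/3}))$ up to a polynomial in the number of inputs. The same law holds whether the models are given or must be learned by clusters with at least $Hn_u$ members.

Several questions remain. Our constants are large, and we have not found the best dependence on $n_u$ or $\delta$. The controller keeps the signals bounded, but it does not return an accurate model or optimize a steady-state cost. It is natural to follow it with clustered identification in closed loop. Small clusters with unknown models, and clusters of substantial width, are not covered.

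\newpage
\section{Appendix}

\subsection{Reduction to $H=1$}\label{app:lift}

Observe the state every $H$ steps, and treat the $H$ inputs in between as one input in $\bbR^{Hn_u}$. The new system has matrices $\bar A=A^H$ and $\bar B=[A^{H-1}B\ \cdots\ B]$. If $\bar F$ stacks $F(A+BF)^s$ for $s=0,\ldots,H-1$, then $\bar A+\bar B\bar F=(A+BF)^H$.

The norms of $\bar A$, $\bar B$, $\bar F$ and of the new disturbance are at most $c$. The original peak is at most $c$ times the sum of one and the new peak. After rescaling the signals and enlarging $L$, we may thus assume $H=1$, with $Hn_u$ inputs. We do so throughout the appendix.

\subsection{Proof of Lemma \ref{lem:confuse}}\label{app:confuse}

For a standard Gaussian vector $g$, a fixed matrix $D$ and a fixed vector $a$, Gaussian integration along the singular directions of $D$ gives
\begin{equation}\label{eq:gaussint}
\bbE\exp\big(-\tfrac12\|a+Dg\|^2\big)\le\det(I+D^\top D)^{-1/2}.
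\end{equation}
Let $m=\lfloor N/t\rfloor\ge N/(2t)$. Condition on all inputs except $g_0,g_t,\ldots,g_{(m-1)t}$. For $b=1,\ldots,m$, the block of $f_j-f_{j'}$ at time $bt$ equals $D_tg_{(b-1)t}$ plus a function of $g_0,g_t,\ldots,g_{(b-2)t}$. Discard the other blocks and apply \eqref{eq:gaussint} for $b=m,\ldots,1$ in turn. With Markov's inequality, this gives
\begin{align*}
\bbP\{\|f_j-f_{j'}\|\le e^{-N}\}&\le e^{1/2}\,\bbE\exp\big(-\tfrac12e^{2N}\|f_j-f_{j'}\|^2\big)\\
&\le2\det(I+e^{2N}D_t^\top D_t)^{-m/2}.
\end{align*}
Each singular value $\sigma$ of $D_t$ is at most $2L^t$. By concavity,
\[
\log(1+e^{2N}\sigma^2)\ge\frac{\sigma^2}{4L^{2t}}\log(1+4L^{2t}e^{2N})\ge\frac{N\sigma^2}{2L^{2t}}.
\]
Summing over the singular values proves \eqref{eq:confuse}.

For the second claim, suppose that $\|D_t\|_F^2\le8tL^{2t}N$ for all $t\le N$. Since $\|D_t\|_F^2\le4n_uL^{2t}$ for every $t$ and $4^N\ge3n_u$,
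\[
\|\cG_j-\cG_{j'}\|_F^2\le8N\sum_{t\ge1}t4^{-t}+4n_u\sum_{t>N}4^{-t}\le\frac{32N}9+\frac49\le4N.
\]
So if the left side exceeds $4N$, some $t\le N$ makes the right side of \eqref{eq:confuse} at most $2e^{-N^3}$. \qed

\subsection{Proof of Lemma \ref{lem:coarse}}\label{app:coarse}

By Lemma \ref{lem:confuse} and a union bound, all confused pairs satisfy $\|\cG_j-\cG_{j'}\|_F\le2\sqrt N$, except with probability $K^2e^{-N^3}\le\delta/6$. By Markov's inequality, $\sum_t\|g_t\|^2\le6Nn_u/\delta$ except with probability $\delta/6$. Assume both events. Stages CP and CM last at most $2N$ steps and $n_u\le e^N$, so the second event gives the bound on the signals.

The initial state and the disturbances contribute at most $2L^t$ to $x_t^{(i)}$. Hence
\begin{equation}\label{eq:record}
\|X^{(i)}-\alpha f_j\|\le\beta\qquad\text{for }i\in\mathcal C_j.
\end{equation}

\emph{Known models.} Let $i\in\mathcal C_j$. By \eqref{eq:record}, $\alpha\|f_{\hat\jmath}-f_j\|\le2\beta$, so $\hat\jmath$ and $j$ are confused. Truncating $\cG_{\hat\jmath}$ to $N$ blocks changes it by at most $1$ in Frobenius norm. The squared error is therefore at most $(2\sqrt N+1)^2\le r$.

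\emph{Unknown models.} By \eqref{eq:record}, a system in the same cluster as a leader is within $2\beta$ of that leader, and hence more than $2\beta$ from every other leader. So each group contains the whole cluster of its leader, and has at least $n_u$ members.

By maximality, each system is within $4\beta$ of its leader. Their clusters satisfy $\alpha\|f_j-f_{j'}\|\le6\beta$ and are confused. Thus, in the group of $i$, the matrices $\Delta_k=\cG^{(i_k)}-\cG^{(i)}$ satisfy $\|\Delta_k\|_F^2\le16N$. Also $\|\Delta_k\|^2\le4/3$, because $\|\cG_j\|^2\le1/3$.

These matrices are fixed before the basis is drawn. A standard Gaussian vector $g$ is a uniform unit vector times an independent length with mean square $n_u$. Jensen's inequality therefore gives
\[
\bbE e^{n_u\|\Delta_ko_k\|^2/8}\le\bbE e^{\|\Delta_kg\|^2/8}=\det\big(I-\tfrac14\Delta_k^\top\Delta_k\big)^{-1/2}\le e^{\|\Delta_k\|_F^2/4}\le e^{4N}.
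\]
By H\"older's inequality, $\bbE\exp(\frac18\sum_k\|\Delta_ko_k\|^2)\le e^{4N}$. Hence $\sum_k\|\Delta_ko_k\|^2\le32N+8\log(6/\delta)$, except with probability $\delta/6$.

The state at time $N$ and the later disturbances contribute at most $2L^tY$ to $x^{(i_k)}_{N+t}$. Therefore
\[
\|z_k-\cG^{(i_k)}o_k\|^2\le\frac{4Y^2}{3\mu^2}+\frac{4^{-N}}3\le\frac1{n_u}.
\]
We conclude that $\|\widehat\cG^{(i)}-\cG^{(i)}\|_F^2=\sum_k\|z_k-\cG^{(i)}o_k\|^2\le2+2\sum_k\|\Delta_ko_k\|^2\le r$. \qed

\subsection{Auxiliary Results}\label{app:aux}

The proof of Theorem \ref{thm:warm} passes through partially observed systems
\begin{equation}\label{eq:io}
\xi_{t+1}=\bA\xi_t+\bB v_t+d_t,\qquad y_t=\bC\xi_t,
\end{equation}
with Markov parameters $\bM_t=\bC\bA^{t-1}\bB$. A trajectory is \emph{noiseless} if $d=0$.

\begin{definition}
Let $\Lambda\ge2$ and $0<\rho<1$. The class $\cK(\Lambda,\rho)$ consists of the triples with $\|\bA\|,\|\bB\|,\|\bC\|\le\Lambda$ that have two properties. First, some $\bF$ with $\|\bF\|\le\Lambda$ satisfies $\|(\bA+\bB\bF)^t\|\le\Lambda\rho^t$ for all $t\ge0$. Second, every noiseless trajectory satisfies
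\begin{equation}\label{eq:det}
\|\xi_t\|\le\Lambda\rho^t\|\xi_0\|+\Lambda\sum_{s=0}^{t-1}\rho^{t-s}\big(\|y_s\|+\|v_s\|\big).
\end{equation}
\end{definition}

These are quantitative forms of stabilizability and detectability. The first proposition regulates such a system from a bounded number of approximate Markov parameters. Its controller combines moving-horizon estimation with predictive control.

\begin{prop}\label{prop:reg}
There are $h\in\mathbb N$, $\varepsilon\in(0,1)$ and $\kappa$, depending only on $(\Lambda,\rho)$, and a deterministic output-feedback controller with parameters $\widehat\bM_1,\ldots,\widehat\bM_h$ and $Y>0$, with the following properties.
\begin{enumerate}
\item[(i)] Its inputs always satisfy $\|v_t\|\le\kappa Y$.
\item[(ii)] If the system is in $\cK(\Lambda,\rho)$, $\|\widehat\bM_t-\bM_t\|\le\varepsilon$ for $t\le h$, and $\|\xi_0\|,\|d_t\|\le Y$ for all $t$, then $\|\xi_t\|\le\kappa Y$ for all $t$.
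\end{enumerate}
\end{prop}

\begin{proof}
Choose $q\ge1$ with $8\Lambda^3q\rho^q\le1/3$, and set $\zeta=5q\Lambda^{q+2}$. Choose $m\ge1$ with $8\Lambda^{q+3}\zeta m\rho^m\le1/3$. Put
\[
h=m+q,\quad\varepsilon=\frac{\rho^h}{8h\Lambda^2\zeta},\quad X=\frac{4\Lambda^{h+1}Y}{\rho^h},\quad\sigma=\rho^hX,\quad\kappa=\frac{\zeta X}Y.
\]
Extend all signals by zero to negative times, and regard $\xi_0$ as the disturbance $d_{-1}$.

At each time $t\in\{0,q,2q,\ldots\}$, let $\tau=t-m$. The controller looks for vectors $a_\tau,\ldots,a_{t+q-1}$ such that, with $\hat y_s=\sum_{l=\tau}^{s-1}\widehat\bM_{s-l}a_l$,
\begin{align}
\|v_s-a_s\|,\ \|y_s-\hat y_s\|&\le3\Lambda^2\zeta X\rho^{s-\tau}&&(\tau\le s<t),\label{eq:past}\\
\|a_s\|,\ \|\hat y_s\|&\le3\Lambda^2X\rho^{s-t}&&(t\le s<t+q).\label{eq:future}
\end{align}
This is a convex problem. The controller applies $v_s=a_s$ for $t\le s<t+q$, or zero if there is no solution. Thus $\|v_s\|\le3\Lambda^2X\le\zeta X$, which is (i).

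For (ii), assume inductively that $\|\xi_t\|\le X$ and that $\|\xi_s\|\le\zeta X$ for $s\le t$. This holds at $t=0$. Given $a$, write $\xi=\xi^a+\xi^d+\xi^\circ$ from time $\tau$ on. Here $\xi^a$ and $\xi^d$ are the responses from rest to the input $a$ and to the disturbance. The remainder $\xi^\circ$ is the noiseless trajectory from $\xi_\tau$ with input $v-a$.

For $s\le t+q$, both $\|\xi^d_s\|$ and $\|\bC\xi^d_s\|$ are at most $\Lambda^{h+1}Y=\sigma/4$. If $a$ meets the input constraints in \eqref{eq:past} and \eqref{eq:future}, then $\|a_s\|\le4\Lambda^2\zeta X$, and so
\begin{equation}\label{eq:slack}
\|\bC\xi_s^a-\hat y_s\|\le\sigma/2,\qquad\|\bC\xi^\circ_s-(y_s-\hat y_s)\|\le\sigma.
\end{equation}

\emph{A solution exists.} For $s<t$, take $a_s=v_s-\bF\xi_s^\circ$. Then $\|\xi_s^\circ\|\le\Lambda\zeta X\rho^{s-\tau}$ for $s\le t$, and \eqref{eq:past} follows from \eqref{eq:slack}. Moreover $\|\xi^a_t\|\le X+\Lambda\zeta X\rho^m+\sigma/4\le2X$. For $s\ge t$, take $a_s=\bF\xi^a_s$. Then $\|\xi^a_s\|\le2\Lambda X\rho^{s-t}$, and \eqref{eq:future} follows from \eqref{eq:slack}.

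\emph{Every solution preserves the induction hypothesis.} By \eqref{eq:past} and \eqref{eq:slack}, for $s<t$ we have $\|\bC\xi^\circ_s\|+\|v_s-a_s\|\le7\Lambda^2\zeta X\rho^{s-\tau}$. So \eqref{eq:det} gives
\[
\|\xi^\circ_t\|\le8\Lambda^3m\rho^m\zeta X\le\Lambda^{-q}X/3.
\]
Hence $\|\xi_t^a\|\le2X$. Since $\xi^\circ$ has zero input from time $t$ on, also $\|\xi^\circ_{t+q}\|\le X/3$.

By \eqref{eq:future} and \eqref{eq:slack}, for $t\le s<t+q$ we have $\|\bC\xi_s^a\|+\|a_s\|\le7\Lambda^2X\rho^{s-t}$. So \eqref{eq:det} gives $\|\xi^a_{t+q}\|\le8\Lambda^3q\rho^qX\le X/3$. Adding the three parts, $\|\xi_{t+q}\|\le X$. Within the block, $\|\xi_{s+1}\|\le\Lambda\|\xi_s\|+4\Lambda^3X$, which keeps the state below $\zeta X$.
\end{proof}

The second proposition says that outputs which barely respond to the input are not needed for detectability.

\begin{prop}\label{prop:drop}
There are $h\in\mathbb N$, $\varepsilon\in(0,1)$ and $(\Lambda',\rho')$, depending only on $(\Lambda,\rho)$, with the following property. If $(\bA,\bB,\bC)\in\cK(\Lambda,\rho)$ and a projection $\Pi$ satisfies $\|(I-\Pi)\bM_t\|\le\varepsilon$ for $t\le h$, then $(\bA,\bB,\Pi\bC)\in\cK(\Lambda',\rho')$.
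\end{prop}

\begin{proof}
Only \eqref{eq:det} needs proof. Take a noiseless trajectory and let $\nu=\max_{s<h}(\|\Pi y_s\|+\|v_s\|)$. Subtract the trajectory $(\bA+\bB\bF)^s\xi_0$, whose input and output have norm at most $\Lambda^2\rho^s\|\xi_0\|$. The difference $(\xi',v',y')$ starts from rest. For $s<h$ it satisfies
\[
\|\Pi y'_s\|+\|v'_s\|\le\nu+2\Lambda^2\rho^s\|\xi_0\|,\qquad\|(I-\Pi)y_s'\|\le h\varepsilon\big(\nu+\Lambda^2\|\xi_0\|\big).
\]
Applying \eqref{eq:det} to the difference gives
\[
\|\xi_h\|\le\Big(\Lambda\rho^h+2\Lambda^3h\rho^h+\frac{\Lambda^3h\varepsilon}{1-\rho}\Big)\|\xi_0\|+\frac{\Lambda(1+h\varepsilon)}{1-\rho}\,\nu.
\]
Choose $h$, and then $\varepsilon$, so that the coefficient of $\|\xi_0\|$ is at most $1/2$. Iterate this inequality over blocks of length $h$, and use $\|\bA\|,\|\bB\|\le\Lambda$ on the last incomplete block. This gives \eqref{eq:det} for the output $\Pi y$, with $\rho'=\max\{\rho,2^{-1/h}\}$ and a suitable $\Lambda'\ge\Lambda$.
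\end{proof}

The third proposition uses the growing impulses of \citet{chenhazan2021}. We bound the interference between impulses in spectral norm, which allows their growth ratio to be a constant.

\begin{prop}\label{prop:id}
Let $\Lambda\ge2$, $h\in\mathbb N$ and $\varepsilon\in(0,1)$. In \eqref{eq:io}, let $\|\bA\|,\|\bC\|\le\Lambda$ and $\|\xi_0\|,\|d_t\|\le Y$. Let $S$ have $k$ columns and satisfy $\|\bM_tS\|\le\Lambda^t$ for all $t\ge1$. Set $\lambda=4\Lambda^{2h}/\varepsilon$. Then an experiment of $kh$ steps, with inputs of norm at most $\lambda^{k+1}\|S\|Y$, returns matrices with $\|\widehat\bM_t-\bM_tS\|\le\varepsilon$ for $t\le h$.
\end{prop}

\begin{proof}
For $b=1,\ldots,k$, apply $\lambda^{b+1}YSe_b$ at time $(b-1)h$. Apply zero at other times. Let column $b$ of $\widehat\bM_t$ be $y_{(b-1)h+t}/(\lambda^{b+1}Y)$. Define the shift $U$ by $Ue_1=0$ and $Ue_b=e_{b-1}$. Then
\[
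\widehat\bM_t=\bM_tS+\sum_{l=1}^{k-1}\lambda^{-l}\bM_{t+lh}SU^l+E_t,
\]
where $E_t$ comes from $\xi_0$ and $d$. The sum has norm at most $\Lambda^h\sum_{l\ge1}(\Lambda^h/\lambda)^l\le\varepsilon/3$. Column $b$ of $E_t$ has norm at most $2\Lambda^{bh+1}/\lambda^{b+1}\le4^{-b}\varepsilon$, so $\|E_t\|\le\varepsilon/3$.
\end{proof}

We also use two standard facts. Let $S$ have $k$ columns and i.i.d.\ $\mathcal N(0,1/k)$ entries. For a fixed matrix $D$ and $\tau>0$,
\begin{equation}\label{eq:G1}
\bbP\big\{\|DS\|>\|D\|_F/\sqrt k+(1+\tau)\|D\|\big\}\le e^{-k\tau^2/2}
\end{equation}
\citep[Propositions 10.1 and 10.3]{halko2011}. For a fixed projection $P$ of rank at most $k/16$,
\begin{equation}\label{eq:G2}
\bbP\big\{\tfrac14P\preceq PSS^\top P\preceq\tfrac94P\big\}\ge1-2e^{-k/32}
\end{equation}
\citep[Corollary 5.35]{vershynin2010}.

\subsection{Proof of Theorem \ref{thm:warm}}\label{app:warm}

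By scaling, assume $Y=1$. Write $\widehat G_t$ for the blocks of $\widehat\cG$.

\paragraph{Step 1: a stabilizable nominal model.}
Obtain $B_0$ by clipping the singular values of $2L\widehat G_1$ at $L$. This is the Frobenius projection onto a convex set containing $B$, so $\|B-B_0\|_F^2\le4L^2r$. Find $\widehat A$ and $Z$ such that
\begin{gather*}
\|\widehat A\|\le L,\qquad 0\preceq Z\preceq4L^2I,\qquad\operatorname{tr}Z\le4L^2r,\\
\big\|\tfrac1{2L}\widehat A\widehat G_t-\widehat G_{t+1}\big\|_F\le2\sqrt r\quad(t\ge1),\qquad
\widehat A\widehat A^\top\preceq\tfrac12I+4L^2(B_0B_0^\top+Z).
\end{gather*}
This is a convex problem with finitely many nontrivial constraints. One solution is $\widehat A=A$, $Z=(B-B_0)(B-B_0)^\top$. Indeed, $AG_t/(2L)=G_{t+1}$, and $A=(A+BF)-BF$ implies $AA^\top\preceq\frac12I+2L^2BB^\top$.

Take any solution. The triangle inequality gives $\|(A-\widehat A)G_t\|_F/(2L)\le4\sqrt r$, that is,
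\begin{equation}\label{eq:Aerr}
\|(A-\widehat A)A^{t-1}B\|_F\le4(2L)^{t+1}\sqrt r\qquad(t\ge1).
\end{equation}
Let $B_1B_1^\top$ be the part of $Z$ with eigenvalues above $1/(64L^2)$, where $B_1$ has one column per such eigenvalue. It has at most $256L^4r$ columns. Put $\widehat B=[B_0\ B_1]$.

Give the true system the same number of extra inputs, with no effect, by padding $B$ with zero columns and $F$ with zero rows. It now has $n'\le n_u+cr$ inputs, and $\|B-\widehat B\|_F^2\le8L^2r$.

The matrix $Q=\frac9{16}I+4L^2\widehat B\widehat B^\top$ satisfies $\widehat A\widehat A^\top\preceq Q$, so $\|Q^{-1/2}\widehat A\|\le1$. Define
\[
\widehat F=-4L^2\widehat B^\top Q^{-1}\widehat A,\qquad\widehat\Phi=\widehat A+\widehat B\widehat F=\tfrac9{16}Q^{-1}\widehat A .
\]
Then $\|\widehat F\|\le2L$ and $\|\widehat\Phi\|\le3/4$.

\paragraph{Step 2: the residual system.}
Apply $u_t=\widehat Fx_t+v_t$, and compute the prediction errors $y_0=x_0$ and $y_{t+1}=x_{t+1}-\widehat\Phi x_t-\widehat Bv_t$. Let $\Phi=A+B\widehat F$. Then $\xi_t=(x_t,y_t)$ obeys \eqref{eq:io} with
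\[
\bA=\begin{bmatrix}\Phi&0\\\Phi-\widehat\Phi&0\end{bmatrix},\quad\bB=\begin{bmatrix}B\\B-\widehat B\end{bmatrix},\quad\bC=\begin{bmatrix}0&I\end{bmatrix},\quad d_t=\begin{bmatrix}w_t\\w_t\end{bmatrix},
\]
and $\|\xi_0\|,\|d_t\|\le2$.

This triple lies in $\cK(\Lambda_1,3/4)$, where $\Lambda_1$ depends only on $L$. To see this, note that on a noiseless trajectory $\xi_t$ is a bounded linear function of $(x_{t-1},v_{t-1})$. The feedback $v=(F-\widehat F)x$ gives $x_{t+1}=(A+BF)x_t$, which proves the first property. Unrolling $x_{s+1}=\widehat\Phi x_s+\widehat Bv_s+y_{s+1}$ up to $x_{t-1}$ proves \eqref{eq:det}.

Its Markov parameters are $\bM_1=B-\widehat B$ and
\[
\bM_{t+2}=\big(A-\widehat A+(B-\widehat B)\widehat F\big)\Phi^{t}B\qquad(t\ge0).
\]
Since $\Phi^tB=A^tB+\sum_{l<t}A^lB\widehat F\Phi^{t-1-l}B$, the bound \eqref{eq:Aerr} yields
\begin{equation}\label{eq:frob}
\|\bM_t\|_F\le c^t\sqrt r\qquad(t\ge1).
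\end{equation}

We now fix some constants, all depending only on $L$. Let $h_1,\varepsilon_1$ and $(\Lambda_2,\rho_2)$ come from Proposition \ref{prop:drop} for $\cK(\Lambda_1,3/4)$. Let $h_2,\varepsilon_2,\kappa$ come from Proposition \ref{prop:reg} for $\cK(2\Lambda_2,\rho_2)$. Choose an integer $\ell\ge h_2$ with
\begin{equation}\label{eq:ell}
\kappa\sum_{t>\ell}\Lambda_2\rho_2^t\,(3\sqrt t+1)\le\tfrac12 .
\end{equation}

\paragraph{Step 3: finding the outputs that matter.}
Let $\eta=\varepsilon_1/9$, and let $\bM$ stack $\bM_1,\ldots,\bM_{h_1}$. By \eqref{eq:frob}, we can choose $k_1=\lceil c(r+\log(1/\delta))\rceil$ with
\[
k_1\ge r,\qquad k_1\ge16\|\bM\|_F^2/\eta^2,\qquad 11e^{-k_1/32}\le\delta.
\]
Let $P$ project onto the right singular vectors of $\bM$ with singular value above $\eta$. Its rank is at most $k_1/16$.

Draw $S_1\in\bbR^{n'\times k_1}$ with i.i.d.\ $\mathcal N(0,1/k_1)$ entries. Except with probability $6e^{-k_1/32}$, all of the following hold:
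\begin{itemize}
\item $\|S_1\|\le3\sqrt{n'}$ and $\|\bM(I-P)S_1\|\le3\eta$, by \eqref{eq:G1} with $\tau=1$;
\item $\|\bM_tS_1\|\le c^t$ for all $t\ge1$, by \eqref{eq:frob} and \eqref{eq:G1} with $\tau=\sqrt t$;
\item $PS_1J=P$ for some $J$ with $\|J\|\le2$, by \eqref{eq:G2}.
\end{itemize}
Use Proposition \ref{prop:id} to obtain $\widehat\bM_t$ with $\|\widehat\bM_t-\bM_tS_1\|\le\eta$ for $t\le h_1$. During this experiment all signals are at most $Y_1=\sqrt{n'}e^{ck_1}$.

Let $\Pi$ project onto the span of all columns of $\widehat\bM_1,\ldots,\widehat\bM_{h_1}$. Its rank is at most $h_1k_1$. For $t\le h_1$,
\[
\bM_t=\widehat\bM_tJ+(\bM_tS_1-\widehat\bM_t)J-\bM_t(I-P)S_1J+\bM_t(I-P),
\]
so $\|(I-\Pi)\bM_t\|\le2\eta+6\eta+\eta=\varepsilon_1$. Proposition \ref{prop:drop} now gives
\begin{equation}\label{eq:projclass}
(\bA,\bB,\Pi\bC)\in\cK(\Lambda_2,\rho_2).
\end{equation}

\paragraph{Step 4: choosing random inputs.}
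Let $P_t$ project onto the span of the rows of $\Pi\bM_1,\ldots,\Pi\bM_t$. These projections are nested, and $P_t$ has rank at most $th_1k_1$. They are used only in the analysis.

Put $k_2=16\ell h_1k_1$. After Step 3 has ended, draw $S_2\in\bbR^{n'\times k_2}$ with i.i.d.\ $\mathcal N(0,1/k_2)$ entries. It is independent of $\Pi$. By \eqref{eq:G1} and \eqref{eq:G2}, except with probability $5e^{-k_1/32}$,
\begin{equation}\label{eq:S2}
\|S_2\|\le3\sqrt{n'},\qquad\|P_tS_2\|\le3\sqrt t\ \ (t\ge1),\qquad\tfrac14P_\ell\preceq P_\ell S_2S_2^\top P_\ell\preceq\tfrac94P_\ell .
\end{equation}
In particular, $\|\Pi\bM_tS_2\|=\|\Pi\bM_tP_tS_2\|\le c^t$ for all $t\ge1$. Apply Proposition \ref{prop:id} with the output $\Pi y$ and the scale $Y_1$. It gives $\widetilde\bM_t$ with $\|\widetilde\bM_t-\Pi\bM_tS_2\|\le\varepsilon_2$ for $t\le h_2$. During this experiment all signals are at most $Y_2=n'e^{ck_2}\ge2$.

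\paragraph{Step 5: regulation.}
Restart the clock at zero. Let $W=[P_\ell S_2\ \ I-P_\ell]$. By \eqref{eq:S2}, $\frac14I\preceq WW^\top\preceq\frac94I$. So $W$ has norm at most $2$ and a right inverse of norm at most $2$. By \eqref{eq:projclass}, the \emph{auxiliary system} $(\bA,\bB W,\Pi\bC)$ lies in $\cK(2\Lambda_2,\rho_2)$. Its Markov parameters for $t\le\ell$ are $[\Pi\bM_tS_2\ \ 0]$, which we know to within $\varepsilon_2$ for $t\le h_2$.

Run the controller of Proposition \ref{prop:reg} with the estimates $[\widetilde\bM_t\ \ 0]$ and the scale $2Y_2$, feeding it the real signal $\Pi y_t$. It returns pairs $(a_t,b_t)\in\bbR^{k_2}\times\bbR^{n'}$, always of norm at most $2\kappa Y_2$. Apply $v_t=S_2a_t$ to the real system. This differs from $W(a_t,b_t)$ by
\begin{equation}\label{eq:diff}
(I-P_\ell)(S_2a_t-b_t).
\end{equation}
This difference can be large. We show that its effect on $\Pi y$ equals that of a small disturbance.

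Let $P_\infty$ be the limit of the $P_t$, and let $Q_t=P_t-P_{t-1}$. Then $I-P_\ell=(I-P_\infty)+\sum_{t>\ell}Q_t$. Inputs in the range of $I-P_\infty$ never affect $\Pi y$. An impulse in the range of $Q_t$, applied from rest at time $0$, gives $\Pi y_s=0$ for $s<t$. So \eqref{eq:det} for the system \eqref{eq:projclass} bounds the resulting state at time $t$:
\begin{equation}\label{eq:hidden}
\|\bA^{t-1}\bB Q_t\|\le\Lambda_2\rho_2^t .
\end{equation}
Moreover, $\Pi y$ is unchanged if we remove this impulse and instead add that state as a disturbance at time $t$.

Apply this replacement to every component of \eqref{eq:diff} at every time. By linearity, the real signal $\Pi y$ is exactly the output of the auxiliary system with the same initial state, the inputs $(a_s,b_s)$, and the disturbance $d_s+d_s'$, where
\[
d'_s=\sum_{\ell<t\le s+1}\bA^{t-1}\bB Q_t\,(S_2a_{s+1-t}-b_{s+1-t}).
\]
By \eqref{eq:S2}, $\|Q_tS_2\|\le3\sqrt t$. With \eqref{eq:hidden} and \eqref{eq:ell}, this gives
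\[
\|d_s'\|\le2\kappa Y_2\sum_{t>\ell}\Lambda_2\rho_2^t(3\sqrt t+1)\le Y_2.
\]
The total disturbance is at most $2Y_2$, so Proposition \ref{prop:reg}(ii) applies to the auxiliary system. It gives $\|\Pi y_t\|\le cY_2$ for all $t$. We also have $\|v_t\|\le c\sqrt{n'}Y_2$.

It remains to bound the real state. Let $\xi'_0=0$ and $\xi'_{t+1}=(\bA+\bB\bF)\xi'_t+d_t$, so that $\|\xi_t'\|\le c$. Then $\xi-\xi'$ is a noiseless trajectory with input $v-\bF\xi'$. Applying \eqref{eq:det} for the system \eqref{eq:projclass} gives $\|\xi_t\|\le c\sqrt{n'}Y_2$. The same bound follows for $u_t=\widehat Fx_t+v_t$.

Since $n'\le n_u+cr$ and $k_2\le c(r+\log(1/\delta))$, the peak is at most $n_u^{3/2}\delta^{-c}e^{cr}$. The total failure probability is at most $11e^{-k_1/32}\le\delta$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:families}}\label{app:main}

\emph{Theorem \ref{thm:main}.} The event in Lemma \ref{lem:coarse} is determined before stage PS begins. Condition on the history up to that time, on this event. Apply Theorem \ref{thm:warm} with failure probability $\delta/2$, taking $Y$ to be the larger of $1$ and the norm of the current state. With overall probability at least $1-\delta$,
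\[
\cP^{(i)}\le n_u^{3/2}(2/\delta)^ce^{cr}\cdot e^{cN}/\sqrt\delta .
\]
Both $N$ and $r$ are at most $c\big((\log K)^{1/3}+\log(n_u/\delta)\big)$, which proves the theorem. \qed

\medskip
\noindent\emph{Corollary \ref{cor:families}(a).} Clip the singular values of $\widehat A$ and $\widehat B$ at $L$, which does not increase the error. The reduction of Appendix \ref{app:lift} then multiplies the error by at most a constant. By telescoping,
\[
\|A^{t-1}B-\widehat A^{t-1}\widehat B\|_F\le c\,tL^{t-1}\sqrt r.
\]
So the first $\lceil\log(3n_u)\rceil$ blocks of the discounted Markov matrix of $(\widehat A,\widehat B)$ have squared error at most $cr$. Apply Theorem \ref{thm:warm}. \qed

\medskip
\noindent\emph{Corollary \ref{cor:families}(b).} Let $s=c'(\sqrt p+\log(Rn_u/\delta))$ for a large constant $c'$, and let $\eta=Re^{-s}$. Take an $\eta$-net of size at most $e^{ps}$. Let $\Gamma$ be the bound of Theorem \ref{thm:main} for this list of known models. Since $(ps)^{1/3}\le s/c'^{2/3}$, a large enough $c'$ ensures $4R\Gamma\le e^s$, that is, $4\eta\Gamma\le1$.

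Run Algorithm \ref{alg:main} on the net, scaled for the disturbance bound $2$. Let $\Theta_j$ be the net point nearest to $\Theta$. Drive model $j$ by $w_t+(\Theta-\Theta_j)(x_t,u_t)$, and drop the second term once a state or input exceeds $2\Gamma$. This disturbance is causal and bounded by $2$. With probability at least $1-\delta$, the level $2\Gamma$ is never exceeded. In that case the trajectory is that of the true system, and $\cP\le2\Gamma\le e^s$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Give any additional systems zero initial state and no disturbance. The controller can then simulate them, so it suffices to treat one system. In both parts we draw the instance at random. By averaging, we may fix the controller's random numbers.

\emph{(a)} We adapt the argument of \citet{chenhazan2021} and then discretize it. Let $O$ be a uniformly random orthogonal $n\times n$ matrix, and consider $x_{t+1}=2Ox_t+u_t$ with $x_0=e_1$. Let $V_t=\operatorname{span}(x_0,\ldots,x_{t-1})$, and let $\bar x_t$ be the component of $x_t$ orthogonal to $V_t$.

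The history up to time $t$ determines $O$ on $V_t$. It is unchanged when $O$ is multiplied on the right by an orthogonal matrix that fixes $V_t$ pointwise. Hence, given the history,
\[
x_{t+1}=a_t+2\|\bar x_t\|\theta_t,
\]
where $a_t$ is known and $\theta_t$ is uniform on the unit sphere of $(OV_t)^\perp$.

The subspace $\mathcal Y_t=(OV_t+V_{t+1}+\operatorname{span}a_t)^\perp$ is also known, and has dimension at least $n-2t-2$. Let $\omega_t$ be the squared length of the projection of $\theta_t$ on $\mathcal Y_t$. Then $\|\bar x_{t+1}\|^2\ge4\omega_t\|\bar x_t\|^2$. In particular, almost surely $\bar x_t\ne0$ and $\dim V_t=t$ for $t\le T$.

Conditionally on the history, $\omega_t$ has a beta distribution. For $t\le T-1$,
\[
\bbE[\omega_t^{-1}\mid\text{history}]=\frac{n-t-2}{\dim\mathcal Y_t-2}\le\frac{n-t-2}{n-2t-4}\le2.
\]
Thus $\bbE\|\bar x_T\|^{-2}\le2^{-T}$. By Markov's inequality, $\|x_T\|>\Gamma$ with probability at least $3/4$.

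Now let $\{O_j\}$ be an $\eta$-net of the orthogonal group in spectral norm, with $\eta=1/(2\Gamma)=2^{-T/2}$. By the volume bound, it can be chosen with at most $(3/\eta)^{n^2}$ points. The models are $(2O_j,I)$, with gains $F_j=-2O_j$. Given $O$, choose the nearest $O_j$. Set $w_t=2(O-O_j)x_t$ until the state first exceeds $\Gamma$, and $w_t=0$ from then on. This disturbance is admissible, and it reproduces the trajectory above until $\Gamma$ is exceeded.

\emph{(b)} Take $A_j=2$, $B_j=e_j^\top$ and $F_j=-2e_j$, with $j$ uniform in $[n]$ and $x_0=1$. The claim is trivial if $\Gamma<1$. Otherwise let $T=\lfloor\log_2\Gamma\rfloor+1\le2\Gamma$. Set $w_t=-e_j^\top u_t$ when this has magnitude at most $1$, and $w_t=0$ otherwise.

Consider the inputs $u_0,\ldots,u_{T-1}$ that the controller would choose along $x_t=2^t$. Keep those that precede the first one of norm above $\Gamma$. Each has at most $\Gamma^2$ coordinates of magnitude above $1$. So for all but $T\Gamma^2\le n/4$ values of $j$, every one of them is cancelled. For those $j$, either an input exceeds $\Gamma$ or $x_T=2^T>\Gamma$. \qed

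\subsection{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}

\emph{(a)} Each triple $(A_j,B_j,I)$ lies in $\cK(2L,1/2)$. Let $h$ and $\varepsilon$ come from Proposition \ref{prop:reg} for this class. Call a pair of models distant if $\|D_t\|>\varepsilon$ for some $t\le h$. By \eqref{eq:confuse}, for some $N$ with $h\le N\le c\sqrt{\log K}$, the probability that any distant pair is confused is at most $1/4$. With Markov's inequality, there is then a fixed probe with $\sum_t\|g_t\|^2\le2Nn_u$ that confuses no distant pair.

Run stage CP with this probe, defining $\alpha$ and $\beta$ from this $N$, and choose $\hat\jmath$ as in stage CM. By \eqref{eq:record}, model $\hat\jmath$ is confused with the true one. Its first $h$ Markov parameters are therefore accurate to $\varepsilon$. The signals so far are at most $Y=\sqrt{n_u}e^{cN}$, and Proposition \ref{prop:reg} completes the proof.

\emph{(b)} Let $\{b_j\}$ be a $2^{-T}$-net of the unit sphere in $\bbR^{T+1}$, of size at most $(3\cdot2^T)^{T+1}$. Take $A_j=2$, $B_j=b_j^\top$, $F_j=-2b_j$ and $x_0=1$. Let $u_0,\ldots,u_{T-1}$ be the inputs that the controller chooses along $x_t=2^t$. Some unit vector is orthogonal to all of them. Let $b_j$ be the net point nearest to it.

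As long as $\|u_t\|\le2^T$, the disturbance $w_t=-b_j^\top u_t$ is admissible and keeps the state on $x_t=2^t$. So either an input exceeds $2^T$ or $x_T=2^T$.

\emph{(c)} Let $K=2(3\cdot2^T)^T$. Choose $K$ unit vectors $b_j$ with pairwise distances above $1/2$, which is possible in dimension $O(\log K)$. Take $A_j=2$ and $B_j=b_j^\top$. Draw $j\in[K]$ and $x_0\in\{-1,1\}$ uniformly. Let $w_t$ round $b_j^\top u_t$ to the nearest integer, so that all states are integers. Fix the random numbers of the experiment, and hence its inputs and its length $T'$.

If $T'>T$, the two values of $x_0$ give final states that differ by $2^{T'+1}$. At least one of them exceeds $2^T$ in magnitude.

If $T'\le T$, then for each $x_0$ there are at most $(2^{T+1}+1)^T\le K/2$ integer trajectories bounded by $2^T$. Each of them leads to one estimate, which is within $1/4$ of at most one $B_j$.

In both cases the experiment fails with probability at least $1/2$. Averaging over its random numbers completes the proof. \qed

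\end{document}
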